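# When is a sparsity pattern a cut? Regularized PageRank from push to flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The push procedure for personalized PageRank solves an $\ell_1$-regularized 2-norm relaxation of a min-cut problem, and on small examples its non-zeros can mark the minimum cut exactly. We ask which regularizers make the sparsity pattern a good cut on every graph, with no rounding step. In terms of the teleportation parameter $\alpha$, the best worst-case approximation ratio of a convex entrywise penalty is $\Theta(1/\alpha)$, which is also achieved by returning the seed set. The best ratio of a nondecreasing penalty is $\Theta(\alpha^{-1/2})$, even if sweep cuts are allowed, and the support of the $\ell_0$ solution attains it. Penalties that are not monotone can do better. We find the exact exponent for every power penalty $t^q$ with $q\le1$: it stays at $1/2$ throughout $-2\le q\le0$, and it tends to $0$ as $q\to-\infty$. The gap between $\ell_0$ and $\ell_1$ persists for a single seed. There, $\ell_0$ supports satisfy a local Cheeger inequality, whereas every proper $\ell_1$ support on the complete binary tree has constant conductance.

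## 1. Introduction

In sparse regression, the non-zeros of a regularized solution are often the answer that the user wants. In local graph clustering, regularization also produces a sparse vector, but the standard guarantees concern a different set, found afterwards by sweeping over thresholds. These guarantees explain why sparsity saves work. They do not say whether the regularizer has selected a cluster.

Gleich & Mahoney (2014) provide a setting in which this can be asked precisely. They show that PageRank is the 2-norm version of a min-cut problem on a *localized cut graph*, and that the push procedure of Andersen et al. (2006) adds an $\ell_1$ penalty to it. In their worked example, the push vector and the minimum cut have the same non-zeros, which they attribute to the penalty. Our question is: *how close to a minimum cut must the support be, and how does the answer depend on the penalty?*

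We first prove (in Section 3.1) an upper bound for every power penalty. We then prove (in Section 3.2) matching lower bounds, along with barriers for all convex and all nondecreasing penalties. Table 1 collects the results. We also show (in Section 3.3) that a simple truncation heuristic inherits the $\ell_0$ guarantee, and that $\ell_0$ works from a single seed. Section 4 gives two examples.

*Table 1.* Worst-case ratio between the cut value of the support and the minimum cut, with the best regularization strength. Entries are tight up to constants depending on $q$, apart from a logarithmic factor at $q=-2$.

| Penalty | Ratio |
|---|---|
| best convex penalty, such as $\ell_1$ | $\alpha^{-1}$ |
| $t^q$, $0\le q<1$ | $\alpha^{-1/(2-q)}$ |
| best nondecreasing penalty, with or without a sweep | $\alpha^{-1/2}$ |
| $t^q$, $-2\le q\le0$ | $\alpha^{-1/2}$ |
| $t^q$, $q<-2$ | $\alpha^{-2/(2-q)}$ |

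The min-cut problem itself can be solved by max-flow, so the purpose of these bounds is to explain what a regularizer does. With the 2-norm objective fixed, the penalty alone moves the support from a trivial guarantee, through the spectral one, toward that of flow.

We close with the nearest earlier work. Fountoulakis et al. (2019) bound the volume of the $\ell_1$ support. Ha et al. (2021) show that it recovers a planted cluster in a random model. Satayeva et al. (2026) prove support recovery for a different diffusion under a separation assumption. Worst-case guarantees for PageRank, including those for the almost-linear-time method of Li et al. (2026), use a sweep. We know of no earlier worst-case cut guarantee for the support. Exponents beyond Cheeger's have been obtained by changing the norm on the edges (Veldt et al., 2016; Fountoulakis et al., 2020; Liu & Gleich, 2020), and double-well energies on a fixed graph are known to converge to cuts (van Gennip & Bertozzi, 2012).

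Our objectives are graph versions of the free boundary problems of Alt & Caffarelli (1981), Alt & Phillips (1986) and, for $-2<q<0$, De Silva & Savin (2022). We borrow from that literature the idea of bounding a perimeter by lowering the solution (see also Bucur, 2012) and a change of variables. The perimeter bound of De Silva and Savin is Euclidean and depends on the dimension. We use an averaging argument that needs no geometry.

## 2. Notation and background

Let $G=(V,E,w)$ be a finite, connected, undirected graph with positive weights and no loops. Its degree vector is $\mathbf d$, its degree matrix is $\mathbf D$, and its Laplacian is $\mathbf L$. A set $U$ has indicator vector $\mathbf e_U$ and volume $\operatorname{vol}(U)=\mathbf d^T\mathbf e_U$. We write $\partial U$ for the edges $(i,j)$ with $i\in U$ and $j\notin U$, and $\operatorname{cut}(U)$ for their total weight.

Fix a nonempty seed set $S$ and $0<\alpha\le1$. The localized cut graph joins a source to each $i\in S$, and a sink to each $i\notin S$, with weight $\alpha d_i$. Its min-cut problem is

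$$\text{minimize}\quad f(U)=\operatorname{cut}(U)+\alpha\operatorname{vol}(U\triangle S),\qquad U\subseteq V. \tag{1}$$

Let $f^*$ be the optimal value. For every $T$ we have $f(S)\le\operatorname{cut}(T)+\operatorname{vol}(T\triangle S)\le f(T)/\alpha$. Thus the seed set already has ratio at most $1/\alpha$.

The 2-norm version of $f$ is

$$Q(\mathbf z)=\mathbf z^T\mathbf L\mathbf z+\alpha(\mathbf z-\mathbf e_S)^T\mathbf D(\mathbf z-\mathbf e_S).$$

It satisfies $Q(\mathbf e_U)=f(U)$, and its minimizer is a degree-normalized PageRank vector.

**Definition 1** A *penalty* is a lower semicontinuous function $\psi:[0,1]\to[0,\infty)$ with $\psi(0)=0$. The *regularized problem* is

$$\text{minimize}\quad F(\mathbf z)=\tfrac12Q(\mathbf z)+\sum_i d_i\psi(z_i),\qquad \mathbf z\in[0,1]^V. \tag{2}$$

The *power penalty* with exponent $q\le1$ and strength $\kappa>0$ is $\psi(t)=\kappa t^q$ for $t>0$.

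A *solution* means a global minimizer, which always exists. The case $q=0$ is the degree-weighted $\ell_0$ penalty. Negative powers charge most for entries that are small but not zero.

For $q=1$ the constraint $z_i\le1$ is inactive, and Theorem 3 of Gleich & Mahoney (2014) identifies $\mathbf D\mathbf z/\operatorname{vol}(S)$ with the limiting output of push, with their parameter $\rho$ equal to $1$. In this case the optimality conditions show that the support is exactly $S$ when $\alpha/(1+\alpha)\le\kappa<\alpha$. So $\ell_1$ attains the ratio $1/\alpha$.

Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $q$. We use a standard gap property of nonconvex penalties (see Chen et al., 2010).

**Lemma 1** *Let $\mathbf z$ solve Prob. (2) for a power penalty with $q<1$. If $0<z_i<1$, then $z_i^{2-q}\ge(1-q)\kappa$.*

**Proof** As a function of $t=z_i$, and up to an additive constant, $F/d_i$ equals $g(t)=\frac{1+\alpha}2t^2-bt+\psi(t)$ for some $b$. Eliminating $b$ between $g'(z_i)=0$ and $g(z_i)\le g(0)$ gives $(1-q)\kappa z_i^q\le\frac{1+\alpha}2z_i^2\le z_i^2$. ∎

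## 3. Main theoretical results

The power penalties are governed by the exponent

$$r(q)=\begin{cases}1/(2-q)&0\le q\le1,\\ 1/2&-2\le q\le0,\\ 2/(2-q)&q\le-2.\end{cases}$$

### 3.1. Relating the support to min-cut

**Theorem 1** *Let $q<1$ and $\kappa=\alpha/16$. The support $U$ of any solution of Prob. (2) satisfies*

$$f(U)\le C\alpha^{-r(q)}f^*\qquad\text{and}\qquad\alpha\operatorname{vol}(S\setminus U)\le16f^*.$$

**Proof** We first subtract a constant from $F$ so that it can be compared with $f^*$. Let $m$ be the minimum of $\frac\alpha2(1-t)^2+\psi(t)$ on $[0,1]$, attained at $h$. Then $\psi(h)\le m\le\kappa$. Define

$$W_i(t)=\begin{cases}\frac\alpha2(1-t)^2+\psi(t)-m&i\in S,\\ \frac\alpha2t^2+\psi(t)&i\notin S,\end{cases}\qquad \mathcal E(\mathbf z)=\tfrac12\mathbf z^T\mathbf L\mathbf z+\sum_id_iW_i(z_i).$$

All terms are non-negative, and $\mathcal E=F-m\operatorname{vol}(S)$. A term-by-term comparison gives $\mathcal E(h\mathbf e_T)\le f(T)$ for every $T$. Hence a solution $\mathbf z$ has $\mathcal E(\mathbf z)\le f^*$.

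For $i\in S$ and $t\le1/2$, we have $W_i(t)\ge\alpha/8-\kappa=\kappa$. Therefore

$$\alpha\operatorname{vol}\{i\in S:z_i\le1/2\}\le16f^*, \tag{3}$$

which proves the second claim.

By Lemma 1, each non-zero entry is at least $\theta=(\min\{1,1-q\}\,\kappa)^{1/(2-q)}$. On $U\setminus S$ we have $W_i(z_i)\ge\kappa$ if $q\le0$, and $W_i(z_i)\ge\kappa\theta$ if $q>0$. In both cases $\alpha\operatorname{vol}(U\setminus S)\le C\alpha^{-r(q)}f^*$. It remains to bound $\operatorname{cut}(U)$.

*Case $q\le-2$.* The edges of $\partial U$ contribute at least $\frac12\theta^2\operatorname{cut}(U)$ to $\mathcal E(\mathbf z)$, and $\theta^2=\kappa^{r(q)}$.

*Case $0\le q<1$.* Suppose $0<z_i<1/2$. Stationarity gives $(\mathbf{Lz})_i=-d_iW_i'(z_i)$, which is at most $\alpha d_i$ for $i\in S$ and at most $0$ otherwise. Put $\eta_i=(1-2z_i)_+$ for all $i$, so that $\eta_i=1$ off $U$. By (3),

$$-2\,\mathbf z^T\mathbf{Lz}\le\boldsymbol\eta^T\mathbf{Lz}\le16f^*-\sum_{(i,j)\in\partial U}w_{ij}z_i.$$

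Thus $\theta\operatorname{cut}(U)\le20f^*$, and $\theta\ge c\alpha^{r(q)}$.

*Case $-2<q<0$.* Lowering an entry now raises its penalty until the entry vanishes. We average over a family of lowered vectors so that these two effects cancel.

Put $a=2/(2-q)\in(\frac12,1)$ and $y_i=z_i^{1/a}$. On $U$ we have $\psi(z_i)=\kappa y_i^{2a-2}$ and $y_i\ge\sqrt\kappa$. For $0\le\varepsilon\le\frac14$, define the feasible vector

$$z_i^\varepsilon=\left(\frac{(y_i-\varepsilon)_+}{1-\varepsilon}\right)^a\le z_i.$$

For a function $g$ of $\varepsilon$, let

$$I[g]=\limsup_{\delta\downarrow0}\int_\delta^{1/4}\big(g(\varepsilon)-g(0)\big)\left(\frac{1-\varepsilon}{\varepsilon}\right)^{2a}d\varepsilon.$$

This functional is subadditive, and minimality gives $I[\mathcal E(\mathbf z^\varepsilon)]\ge0$.

We bound $I$ by the following rule. Suppose that $0\le g(\varepsilon)\le g(0)(1-\varepsilon)^{-2a}k(\varepsilon)$, where $k\ge0$ satisfies

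$$\int_\delta^\infty k(\varepsilon)\varepsilon^{-2a}d\varepsilon\le\int_\delta^\infty\varepsilon^{-2a}d\varepsilon-\gamma$$

for all small $\delta$. Since $(1-\varepsilon)^{2a}\ge1-2\varepsilon$, it follows that

$$I[g]\le(C_0-\gamma)g(0),\qquad C_0=\int_{1/4}^\infty\varepsilon^{-2a}d\varepsilon+2\int_0^{1/4}\varepsilon^{1-2a}d\varepsilon<\infty. \tag{4}$$

For $t>0$, let $k_t(\varepsilon)=(1-\varepsilon/t)^{2a-2}$ when $\varepsilon<t$, and $0$ otherwise. Substituting $u=1/\varepsilon-1/t$ gives the cancellation:

$$\int_\delta^\infty k_t(\varepsilon)\varepsilon^{-2a}d\varepsilon=\frac{(1/\delta-1/t)_+^{2a-1}}{2a-1}\le\int_\delta^\infty\varepsilon^{-2a}d\varepsilon.$$

So (4) applies with $\gamma=0$ to $k_t$, and to any average of $k_t$ over $t$. We now treat each term of $\mathcal E$ that depends on $\varepsilon$.

1. *An edge inside $U$, with $y_i>y_j$.* We have
$$z_i^\varepsilon-z_j^\varepsilon=(1-\varepsilon)^{-a}\int_{y_j}^{y_i}k_t(\varepsilon)^{1/2}\,at^{a-1}dt.$$
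The measure $at^{a-1}dt$ has total mass $z_i-z_j$. Cauchy–Schwarz and (4) give $I[(z_i^\varepsilon-z_j^\varepsilon)^2]\le C_0(z_i-z_j)^2$.

2. *An edge $(i,j)\in\partial U$.* Apply (4) with $k$ the indicator of $\varepsilon<y_i$ and $\gamma=y_i^{1-2a}/(2a-1)$. This gives
$$I[(z_i^\varepsilon)^2]\le C_0z_i^2-y_i\le C_0z_i^2-\sqrt\kappa.$$

3. *A vertex of $U\setminus S$.* For every $i\in U$ we have $\psi(z_i^\varepsilon)=\psi(z_i)(1-\varepsilon)^{2-2a}k_{y_i}(\varepsilon)$, so $I[\psi(z_i^\varepsilon)]\le C_0\psi(z_i)$. Off $S$, the quadratic part of $W_i$ does not increase. Hence $I[W_i(z_i^\varepsilon)]\le C_0W_i(z_i)$.

4. *A vertex of $S$ with $0<y_i<\frac12$.* The quadratic part increases by at most $\alpha(z_i-z_i^\varepsilon)\le\alpha z_i\min\{1,\varepsilon/y_i\}$. This contributes at most $C\alpha y_i^{1-a}\le C\alpha$ to $I$. The penalty contributes at most $C_0\psi(z_i)$. Since $W_i(z_i)\ge\psi(z_i)-\kappa\ge c\psi(z_i)\ge c\kappa$, the total is at most $CW_i(z_i)$.

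5. *A vertex of $S$ with $y_i\ge\frac12$.* The value $y_i$ moves by at most $2\varepsilon(1-y_i)$ and stays in $[\frac13,1]$. There $y\mapsto W_i(y^a)$ is $C\alpha$-Lipschitz, so $I[W_i(z_i^\varepsilon)]\le C\alpha(1-y_i)$. This is at most $CW_i(z_i)$, because $W_i(z_i)\ge\kappa(y_i^{2a-2}-1)\ge\kappa(2-2a)(1-y_i)$.

Adding the terms gives $0\le C\mathcal E(\mathbf z)-\frac12\sqrt\kappa\operatorname{cut}(U)$. Thus $\operatorname{cut}(U)\le C\alpha^{-1/2}f^*$. ∎

**Remark 1** Suppose $\operatorname{vol}(T\triangle S)\le\operatorname{vol}(S)/64$ and $\phi=\operatorname{cut}(T)/\operatorname{vol}(S)\in(0,1/64]$. With $\alpha=64\phi$, Theorem 1 gives $\operatorname{vol}(U)\ge\operatorname{vol}(S)/2$ and $\operatorname{cut}(U)/\operatorname{vol}(U)\le C\phi^{1-r(q)}$. This is Cheeger's square root for $-2\le q\le0$, and a better power for $q<-2$.

### 3.2. Relating the shape of the penalty to its limits

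We first show that the exponent $r(q)$ is exact, even when $\kappa$ is tuned to the instance.

**Theorem 2** *For each $q<1$ and $\alpha$, there are a weighted path and a seed set such that, for every $\kappa>0$, the support $U$ of every solution has $f(U)\ge c\alpha^{-r(q)}f^*$. For $q=-2$, the right side is divided by $\log(2/\alpha)$.*

**Proof** We may assume that $\alpha$ is small. Take the path $o,0,1,\dots,N$ with $S=\{o,0\}$, $w_{o,0}=M$ and $w_{0,1}\le1$. Here $M,N\ge\alpha^{-2}$ are sufficiently large in terms of $\alpha$ and $q$, and all other weights will be at least $1$. Then $f^*\le w_{0,1}$. If $z_0=0$, or if $U\supseteq\{1,\dots,N\}$, then $f(U)\ge1/\alpha$ and we are done. Assume neither holds.

Let $g(t)=\frac\alpha2(1-t)^2+\psi(t)$. Comparing $\mathbf z$ with the best multiple of $\mathbf e_S$ gives

$$g(z_0)\le\min g+1/M\le\min\{\alpha/2,\kappa\}+1/M. \tag{5}$$

We claim that $z_0\ge c_1=\min\{\frac12,32^{-1/(1-q)}\}$. Otherwise $g(z_0)\ge\alpha/8$, so (5) gives $\kappa\ge\alpha/16$. Then $g(z_0)-\alpha/2\ge\kappa z_0^q-\alpha z_0\ge\alpha z_0$. Lemma 1 bounds this below independently of $M$, which contradicts (5). The claim and (5) also give $\kappa z_0^q\le\alpha$ and $\kappa\le C\alpha$.

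*Case $0\le q<1$.* Set $w_{k,k+1}=2^k$ and $\theta=\alpha^{r(q)}\ge\alpha$. Let $n+1$ be the first index with $z_{n+1}=0$, so that $f(U)\ge2^n$. Raising $z_{n+1}$ to $\theta$ cannot lower $F$. Hence $z_n\le3(\theta+\kappa\theta^{q-1})\le C\theta$.

Put $J_k=2^k(z_k-z_{k+1})$. For $1\le k\le n$ with $z_k<1$, stationarity and Lemma 1 give

$$J_{k-1}-J_k=d_k(\alpha z_k+\kappa qz_k^{q-1})\le C2^k\theta.$$

If $z_k=1$, the left side is at most $0$. Summing gives $J_k\le C2^n\theta$ for all $0\le k\le n$. Therefore $c_1\le z_0=\sum_{k=0}^n2^{-k}J_k\le C2^n\theta$, and $f(U)\ge c/\theta$.

*Case $q<0$.* Put $a=2/(2-q)$, $\ell=\lceil\alpha^{-1/2}\rceil$ and $\sigma=\ell^{-2a}\sum_{j=1}^\ell j^{2a-2}$. Then $\sigma=O(\alpha^{r(q)})$, with an extra factor $\log(2/\alpha)$ when $q=-2$. Set $w_{0,1}=26\sigma/c_1^2$, and give the later edges weight $1$. It suffices to show that $U$ meets $\{1,\dots,N\}$, since a unit edge is then cut.

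Suppose it does not. Place the value $z_0(j/\ell)^a$ at vertex $\ell+1-j$, for $1\le j\le\ell$. This saves at least $13\sigma$ on the edge $(0,1)$. Since $j^a-(j-1)^a\le j^{a-1}$, the unit edges cost at most $\sigma/2$. The vertices cost at most $3\alpha\sum_j(j/\ell)^{2a-2}\le12\sigma$. So $F$ decreases, a contradiction. ∎

The next result applies to arbitrary penalties. Convexity must be given up to improve on $1/\alpha$, and monotonicity must be given up to improve on $\alpha^{-1/2}$.

**Theorem 3** *For each $\alpha$ there are instances with the following properties.*

*(a) For every convex penalty, the support $U$ of the solution has $f(U)\ge f^*/(2\alpha)$.*

*(b) For every nondecreasing penalty, every level set $X=\{i:z_i>\lambda\}$ of every solution has $f(X)\ge f^*/(90\sqrt\alpha)$.*

**Proof** (a) Take edges $(o',o)$ and $(u,u')$ of weight $1/\alpha$, an edge $(o,u)$ of weight $\alpha$, and an edge $(v,u)$ of weight $1$. Let $S=\{o',o,v\}$, so that $f^*\le f(\{o',o\})=2\alpha$. If $\psi'(0+)\ge\alpha$, the solution is zero and $f(U)\ge1$. Otherwise every seed is in $U$. Then either $(v,u)$ is cut or $u\in U$, and again $f(U)\ge1$.

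(b) The claim is trivial unless $\ell=\lceil\alpha^{-1/2}\rceil\ge90$. Let $S=\{o,0\}$, with $w_{o,0}=1/\alpha$. Attach a short path $0,1,\dots,5\ell$ with unit weights. Attach also a long path $1',2',\dots$ on $\lceil1/\alpha\rceil$ vertices with unit weights, through an edge $(0,1')$ of weight $70/\ell$. Cutting only that edge shows $f^*\le70/\ell+10\alpha\ell\le90\sqrt\alpha$.

Suppose $f(X)<1$. Then $X$ contains the short path and avoids the long one, so $t=z_{5\ell}>z_{1'}\ge0$. We show that a penalty cheap enough to fill the short path would also raise $z_{1'}$.

Let $W(x)=\frac\alpha2x^2+\psi(x)$ and $\delta_k=z_{k-1}-z_k$. Lowering a positive entry does not raise its penalty, so $\partial Q/\partial z_k\le0$ on the short path. This means

$$\delta_{5\ell}\ge\alpha t,\qquad\delta_k\ge\delta_{k+1}+2\alpha z_k\quad(1\le k<5\ell).$$

Hence both $z_k$ and $\delta_k$ decrease, and $z_{5\ell-j}\ge(1+j^2\alpha)t$. Put $u=z_{4\ell}$ and $\delta=z_0/\ell$. Then $2t\le u\le z_0$, and $\delta_k\le\delta$ for $k\ge\ell$.

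Deleting an interior entry $z_k$ from the sequence raises the edge terms of $F$ by $\delta_k\delta_{k+1}$. We apply minimality to three modifications of the short path.

1. Set its last entry to zero. This gives $W(t)\le t\delta+t^2/2$.
2. Delete the $2\ell$ entries $z_{\ell+1},z_{\ell+3},\dots,z_{5\ell-1}$, and append $t(1-i/\ell)_+$ for $1\le i\le2\ell$. The vertex terms fall by at least $2\ell W(t)$. The edge terms rise by at most $2\ell\delta^2+t^2/(2\ell)$. This gives $W(t)\le\frac54\delta^2$.
3. Delete $z_{4\ell}$ and append a copy of $t$. This gives $2W(u)\le2W(t)+\delta\min\{\delta,u\}$.

The first two bounds imply $W(t)\le\frac32\delta\min\{\delta,t\}$. The third then gives $W(u)\le2\delta\min\{\delta,u\}$.

Now replace $\mathbf z$ on the long path by a linear descent from $u$ at $1'$ to zero in $k=\lceil u/\delta\rceil\le\ell$ steps, followed by zeros. The vertices and unit edges of that path then cost at most $u^2/(2k)+2kW(u)\le8.5\,\delta u$. Since the old value satisfied $z_{1'}<u/2$, the edge $(0,1')$ saves at least

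$$\frac{35}\ell\Big[(z_0-u/2)^2-(z_0-u)^2\Big]\ge\frac{35}{\ell}\cdot\frac{uz_0}4=8.75\,\delta u.$$

So $F$ decreases, a contradiction. ∎

**Remark 2** The instance in (a) also defeats push for every $\rho$ and every push order. All seeds start with the same residual per unit degree, so either none or all of them are pushed. Part (b) covers plain PageRank, $\ell_1$, $\ell_0$, SCAD and MCP. For $q<-2$, the unrounded support therefore has a better worst-case ratio than the best sweep cut of any of these.

### 3.3. Relating truncation and $\ell_0$ regularization

For $U\subseteq V$, let $\mathbf z^U$ minimize $Q$ among vectors that vanish off $U$. On $U$ it satisfies the PageRank equations $(\alpha\mathbf D+\mathbf L)\mathbf z=\alpha\mathbf{De}_S$. By the maximum principle, its entries lie in $[0,1]$ and are nondecreasing in $U$.

Summing the equations over $U$ gives, for $\mathbf z=\mathbf z^U$,

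$$\sum_{(i,j)\in\partial U}w_{ij}z_i+\alpha\sum_{i\in U}d_iz_i=\alpha\operatorname{vol}(S\cap U). \tag{6}$$

Summing them with weights $z_i$ gives $Q(\mathbf z)=\alpha\sum_{i\in S}d_i(1-z_i)$. Together these yield

$$Q(\mathbf z^U)=\alpha\operatorname{vol}(S\setminus U)+\sum_{(i,j)\in\partial U}w_{ij}z_i+\alpha\sum_{i\in U\setminus S}d_iz_i. \tag{7}$$

A solution of the $\ell_0$ problem with support $U$ equals $\mathbf z^U$. Such problems can be solved exactly by submodular minimization (Atamtürk & Gómez, 2018), but a familiar heuristic already gives the cut guarantee.

```
1. U ← V,  θ ← √α / 2
2. repeat  U ← { i : z^U_i ≥ θ }  until U does not change
```

This is the PageRank analogue of sequentially thresholded least squares (Brunton et al., 2016), which Zhang & Schaeffer (2019) relate to local $\ell_0$ minimizers.

**Theorem 4** *The final set contains the support of every $\ell_0$ solution with $\kappa=\alpha/4$, and it satisfies $f(U)\le6\alpha^{-1/2}f^*$.*

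**Proof** Let $\mathbf z^*$ be such a solution, with support $U^*$. By Lemma 1, its non-zero entries are at least $\theta$. Whenever $U\supseteq U^*$ we have $\mathbf z^U\ge\mathbf z^*$, so no vertex of $U^*$ is ever removed.

Let $T$ solve Prob. (1). From $F(\mathbf z^*)\le F(\mathbf e_T)$ we get

$$\tfrac12Q(\mathbf z^*)\le\tfrac12f^*+\tfrac\alpha4\big(\operatorname{vol}(T\setminus S)+\operatorname{vol}(S\setminus U^*)\big)\le\tfrac34f^*+\tfrac14Q(\mathbf z^*).$$

Thus $Q(\mathbf z^U)\le Q(\mathbf z^*)\le3f^*$. At termination, (7) gives $Q(\mathbf z^U)\ge\theta f(U)$. ∎

**Remark 3** The proof allows any starting set that contains $\{i:z_i^V\ge\theta\}$. The support of the $\ell_1$ solution with $\kappa=\alpha\theta/2$ is such a set. Indeed, its optimality conditions give $z_i\ge z_i^V-\theta/2$ and support volume at most $2\operatorname{vol}(S)/\theta$. Starting there makes the procedure strongly local.

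When $S$ is a single vertex, Prob. (1) says little about a large cluster around it. The $\ell_0$ support still finds a good cut.

**Theorem 5** *Let $T$ be a set with $\phi=\operatorname{cut}(T)/\operatorname{vol}(T)\in(0,\frac14]$, and put $\alpha=4\phi$. For at least half of the vertices $v\in T$, by volume, the following holds with $S=\{v\}$ and $\Lambda=\log(4\operatorname{vol}(T)/d_v)$. For some $\kappa$, every $\ell_0$ solution has nonempty support $U$ with*

$$\operatorname{cut}(U)/\operatorname{vol}(U)=O(\Lambda\sqrt\phi),\qquad\operatorname{vol}(U)=O(\Lambda\operatorname{vol}(T)).$$

**Proof** We select seeds as Andersen et al. (2006) do. For the seed set $T$, (7) gives $\alpha\sum_{i\notin T}d_iz_i^V=Q(\mathbf z^V)\le\operatorname{cut}(T)$. By linearity and Markov's inequality, at least half of the seeds $v$, by volume, have a PageRank vector $\mathbf x=\mathbf z^V$ with $\sum_{i\in T}d_ix_i\ge d_v/2$. Here the total mass is $\sum_id_ix_i=d_v$, by (6). Fix such a seed.

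Let $\mu(t)=\operatorname{vol}\{i:x_i>t\}$ and $t_0=e^{-\Lambda}$. Then $\int_{t_0}^1\mu(t)dt\ge d_v/4$, so some $t_1\in[t_0,1]$ has $t_1\mu(t_1)\ge d_v/(4\Lambda)$. Let $h$ be the first of $t_1,t_1/4,t_1/16,\dots$ with $\mu(h/4)\le16\mu(h)$. Each failure multiplies $t\mu(t)$ by more than $4$, and $t\mu(t)\le d_v$ always. Hence

$$h\ge\frac{t_0}{4\Lambda},\qquad h\mu(h)\ge\frac{d_v}{4\Lambda}.$$

Take $\kappa=\alpha h^2/128$. Let $\mathbf z$ be a solution, and put $\mathbf y=\mathbf x-\mathbf z\ge0$. Then $Q(\mathbf z)=Q(\mathbf x)+\mathbf y^T(\alpha\mathbf D+\mathbf L)\mathbf y$. Replacing each $y_i$ by $\min\{y_i,h/4\}$ does not increase $\mathbf y^T\mathbf{Ly}$, and it adds at most $\mu(h/4)$ to the support volume. Minimality gives

$$\tfrac{15}{32}\alpha h^2\operatorname{vol}\big(\{i:x_i>h\}\setminus U\big)\le\kappa\mu(h/4)\le\tfrac18\alpha h^2\mu(h).$$

So $\operatorname{vol}(U)\ge\mu(h)/2\ge d_v/(8\Lambda h)$. By (6) and Lemma 1, $\operatorname{cut}(U)\le\alpha d_v/\sqrt\kappa\le12\sqrt\alpha\,d_v/h$. This proves the first bound.

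Finally, comparison with the vector of entries $(z_i-h)_+$ gives $\kappa\operatorname{vol}\{i:0<z_i\le h\}\le\alpha hd_v$. The rest of $U$ has volume at most $\mu(h)\le d_v/h$. Therefore $\operatorname{vol}(U)\le129d_v/h=O(\Lambda\operatorname{vol}(T))$. ∎

## 4. Illustrative examples

### 4.1. A stray seed

Table 2 shows the five-vertex graph of Theorem 3(a). PageRank gives the stray seed $v$ a small value. The $\ell_1$ penalty shrinks that value but cannot remove it without removing everything. Truncation removes it in one round and returns the minimum cut.

*Table 2.* Solutions for $\alpha=0.01$, rounded to three decimals. The $\ell_1$ row uses $\kappa=\alpha/2$.

| | $o'$ | $o$ | $v$ | $u$ | $u'$ | $f(\text{support})$ |
|---|---|---|---|---|---|---|
| min-cut | 1 | 1 | 0 | 0 | 0 | 0.020 |
| PageRank | 0.995 | 0.995 | 0.020 | 0.010 | 0.010 | 2.010 |
| $\ell_1$ | 0.498 | 0.498 | 0.005 | 0 | 0 | 1.010 |
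| truncation | 0.995 | 0.995 | 0 | 0 | 0 | 0.020 |

### 4.2. The complete binary tree

The failure of $\ell_1$ needs neither weights nor misplaced seeds. In the complete binary tree on $n$ vertices, every subtree is cut off by one edge. Applying Theorem 5 to a subtree with about $n/\log^2n$ vertices gives $\ell_0$ supports of conductance $n^{-1/2+o(1)}$. No $\ell_1$ support comes close.

**Theorem 6** *On a complete binary tree, for every single seed, every $0<\alpha\le1$ and every $\kappa>0$, the support $U$ of the $\ell_1$ solution satisfies*

$$\operatorname{cut}(U)\ge\tfrac1{195}\min\{\operatorname{vol}(U),\operatorname{vol}(V\setminus U)\}.$$

**Proof** Assume $\emptyset\ne U\ne V$. The set $U$ is connected and contains the seed, since zeroing any other component would lower $F$. Let $\mathbf u=\mathbf z/\kappa$, and let $\bar u_i$ be its average over the neighbors of $i$. The optimality conditions are $(1+\alpha)u_i=(\bar u_i-1)_+$, with "$\ge$" in place of equality at the seed.

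Let $v_g,\dots,v_H$ be the path from the seed to the root, indexed by height above the leaves. A side tree with $k$ levels hangs from $v_k$, or two such trees when $k=g$. By uniqueness and symmetry, $\mathbf u$ is constant on each of these levels, so $U$ occupies the top $j_k$ of them. Call $k$ *full* if $j_k=k$.

An occupied non-leaf level with value $b$, parent value $b^+$ and child value $b^-$ satisfies

$$b^+-b=2(b-b^-)+3\alpha b+3.$$

Let $P_0=0$, $P_1=3$, $P_2,\dots$ follow this recurrence. By induction, $P_{j+1}\ge2P_j+3$. The recurrence is monotone in the pair $(b,b-b^-)$. The parent of a zero level has value at most $3$, and the parent of an occupied leaf exceeds that leaf by at least $1$. Consequently,

$$u_{v_k}\le P_{j_k+1}\ \text{ if $k$ is not full},\qquad u_{v_k}\ge P_k/3\ \text{ if $k$ is full}.$$

Suppose $k$ is full and an adjacent index $k'$ is not. We claim that $\operatorname{cut}(U)\ge2^{k-5}$. This is trivial for $k<5$. Otherwise,

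$$P_{j_{k'}+1}\ge u_{v_{k'}}\ge\tfrac12\big(\tfrac13u_{v_k}-1\big)\ge\tfrac1{18}P_k-\tfrac12>P_{k-5}.$$

So $v_{k'}\in U$ and $j_{k'}\ge k-5$, and at least $2^{k-5}$ edges on that side are cut.

For a non-full index $k$, the vertex $v_k$ and its side trees contain at least as many cut edges as vertices of $U$. If no index is full, this gives $|U|\le\operatorname{cut}(U)$. If the largest full index is $k<H$, then $|U|\le2^{k+1}+\operatorname{cut}(U)\le65\operatorname{cut}(U)$. If $H$ is full, let $k$ be the largest non-full index. Then $|V\setminus U|\le2^{k+1}\le32\operatorname{cut}(U)$. All degrees are at most $3$, which completes the proof. ∎

## 5. Discussion and conclusion

The $\ell_1$ penalty implicit in push makes the solution local, but it does not make the support a good cut. That requires a nonconvex penalty. Among nondecreasing penalties, $\ell_0$ is optimal up to a constant and needs no sweep. Improving on it requires charging some small entries more than larger ones, and among powers the exponent improves only below $q=-2$.

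Some points remain open. Our bounds at $q=-2$ differ by a logarithm. The conductance bound of Theorem 5 is larger, by a factor $\sqrt\Lambda$, than the usual sweep guarantee, and we have not shown this to be necessary. We have also given a local procedure only for $q=0$. It would be useful to know whether a diffusion as simple as push can attain the guarantees for $q<-2$.
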